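# Steering Shared Actor-Critic Networks: An Impossibility Theorem for Per-Rollout Advantage Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic methods often compute the policy and the value with one network. We ask whether transforming the advantages of each rollout can make such training reliable for every sufficiently expressive architecture. We consider all rules that backpropagate weights computed continuously from a fixed number of on-policy episodes and their tangent kernel, with momentum and any preconditioner whose spectrum stays in a fixed positive interval. We assume that the actor does not favor predictable returns, that the critic learns from states seen once, and that the critic's training signal at a state vanishes with the probability of visiting it.

Given any such rule, a finite episodic task and two softmax policies, we construct an MDP consisting mostly of copies of the task, together with a smooth architecture whose Jacobian has uniformly full row rank. With small square-summable steps, the rule moves from the first policy to an arbitrarily small neighborhood of the second and stays there, with high probability. None of the three assumptions can be dropped. We also show that a Kaczmarz method that retains its direction across rollouts avoids this failure. Under state-action coverage and with small enough initial steps, it converges with high probability to the entropy-regularized optimum on every smooth architecture of uniformly full row rank.

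## 1 Introduction

Sharing parameters between the actor and the critic is common in deep reinforcement learning (Mnih et al., 2016; Schulman et al., 2017b; Wu et al., 2017). The two updates can then interfere (Cobbe et al., 2021). Natural gradients suggest a remedy. If the network can move its outputs in every direction, the undamped joint natural gradient acts on those outputs as it would on a lookup table.

Randomized Advantage Transformation (RAT; Sun, 2026) approximates a damped natural gradient by transforming the advantages of a rollout and backpropagating them. For shared networks, it also transforms a pseudo advantage for the critic, so that one surrogate loss trains both heads. The method needs no knowledge of the architecture, and it does not accumulate its Kaczmarz direction across rollouts. Its convergence theorems concern the inner solver at a fixed policy.

This raises a question about the whole approach. *Is there any per-rollout transformation whose guarantees, as well as its implementation, are independent of the architecture?*

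We show that under three conditions the answer is no. Any rule that meets them can be *steered*: on a suitable MDP and architecture, it leaves a prescribed policy and settles near any other prescribed policy. This happens even with on-policy data, Monte Carlo targets and a network of full expressivity.

The proof uses a four-state MDP in which the critic repeatedly learns a distinction while the policy visits it and forgets it while the policy does not. Each repetition pushes one shared parameter forward, and that parameter can carry the rest of the policy with it.

Our contributions are as follows:

- We prove that every per-rollout rule satisfying Assumptions 1–3 is steerable, for any fixed batch size (Theorem 1). This covers A2C, its exact Tikhonov-regularized natural gradient, and the basic forms of PPO and RAT specified in Section 5.
- We show that each assumption is needed (Proposition 1). For single-episode rules that ignore the kernel, we show that the mean update is a gradient on every MDP or the rule is steerable (Theorem 3).
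- We prove that keeping one Kaczmarz vector across rollouts gives global convergence, with high probability, on every architecture in the class we study. The result allows bootstrapping and off-policy sampling with coverage (Theorem 4).

## 2 Related work

**Shared actor-critic networks.** Convergence analyses of actor-critic methods typically give the critic its own parameters (Konda & Tsitsiklis, 2003; Su et al., 2026). For shared networks, Wu et al. (2017) and Sun (2026) use a joint Fisher matrix, while Cobbe et al. (2021) separate training into phases.

**Updates that are not gradients.** Tsitsiklis & Van Roy (1997) constructed a spiral approximator on which temporal-difference (TD) learning diverges. Brandfonbrener & Bruna (2020) extended it to many non-reversible chains using rank-deficient kernels, and proved convergence for sufficiently well-conditioned kernels. We take from these works the idea of bending an architecture along a curve that the update keeps following. Nota & Thomas (2020) and Shen et al. (2026) show that other common updates are not gradients. Letcher (2021) gives a two-player game on which a broad class of optimizers fails to converge.

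**Predictions that affect decisions.** Othman & Sandholm (2010) showed that scoring a prediction can distort a decision that depends on it. Chen et al. (2014) remove the distortion by inverse-probability weighting. Our assumptions express a similar tension. Our use of two MDPs with identical observable data follows Sutton & Barto (2018, Section 11.6). The two-episode rule in Proposition 1 adapts double sampling (Baird, 1995) and the kernel loss of Feng et al. (2019).

**Kernel preconditioning and persistent directions.** Achiam et al. (2019) precondition TD errors by the inverse minibatch kernel, and Goldshlager et al. (2026) analyze minibatch natural gradients as sketch-and-project steps. Persistent natural-gradient directions appear in Bhatnagar et al. (2009), TANGO (Ollivier, 2017) and SPRING (Goldshlager et al., 2024). Zap Q-learning stabilizes nonlinear approximation with a matrix gain (Chen et al., 2020). The algorithm in Section 4.4 combines a persistent direction with the correspondence between actor-critic and soft Q-learning (Schulman et al., 2017a). Our contribution there is the guarantee.

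**Position of this work.** The negative results on learning dynamics above concern a given update or given losses. Ours allows the designer to choose both the actor's and the critic's updates, with access to the kernel of the batch.

## 3 Preliminaries

**Episodic tasks.** An MDP has finitely many states and actions, a start distribution, and finitely supported rewards in $[0,1]$. Every state is reachable, and no state can occur twice in an episode. We write $R_t$ for the undiscounted return from step $t$, $J$ for the expected return, $V^\pi$ for the value function, and $d_\pi(s)$ for the probability of visiting $s$. The norm $|\cdot|$ is Euclidean.

**Shared architectures.** At each state, the network outputs a value $v(s)$ and the logits of a softmax policy, with the last logit fixed at zero. We collect all free outputs in $z\in\mathbb R^N$, where $N$ equals the number of state-action pairs.

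An *architecture* is a $C^2$ map $Z:\mathbb R^p\to\mathbb R^N$. Its tangent kernel is $K(\theta)=DZ(\theta)DZ(\theta)^\top$. We call it *regular* if its first and second derivatives are bounded and $K(\theta)\succeq\sigma^2I$ everywhere, for some $\sigma>0$. A regular architecture creates no spurious stationary points. A lookup table has $K=I$.

**Rollout rules.** A rollout consists of $B$ independent on-policy episodes. A *rollout rule* receives:

- the outputs, action and reward at every visit in the rollout;
- which visits are to the same state, but not the names of the states;
- the block of $K$ indexed by the visited outputs;
- a hyperparameter $h$ in a compact metric space.

It returns a possibly random weight vector $U_{i,t}$ for step $t$ of episode $i$. Backpropagation then gives

$$
\Delta=\frac1B\sum_{i,t}DZ_{s_{i,t}}(\theta)^\top U_{i,t},
$$

where $Z_s$ denotes the outputs at $s$.

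For fixed discrete data, we require the mean weights to be continuous, and their second moments locally bounded, as functions of the outputs, the positive semidefinite kernel block and $h$. We assume that the rule treats episodes symmetrically, which can be arranged by shuffling them. Advantage estimators, entropy bonuses, damped Woodbury solves and norm clipping all fit this definition.

**Optimizer.** Fix $\beta\in[0,1)$ and $\Lambda\ge1$. Starting from $m_0=0$, the parameters follow

$$
m_{k+1}=\beta m_k+(1-\beta)\eta_kD_k\Delta_k,\qquad \theta_{k+1}=\theta_k+m_{k+1}. \tag{1}
$$

The steps $\eta_k>0$ are deterministic, with $\sum_k\eta_k=\infty$ and $S:=\sum_k\eta_k^2<\infty$. The symmetric preconditioner satisfies $I\preceq D_k\preceq\Lambda I$. Both $D_k$ and $h_k$ may depend arbitrarily on the history before rollout $k$. We write $z_k=Z(\theta_k)$.

**Definition 1 (Steerable rule).** A rule is *steerable* if, for every MDP $M$, all outputs $z^0,z^1$ for $M$, and all $\varepsilon\in(0,1)$, $\beta$ and $\Lambda$, there exist:

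1. an MDP $M'$ made of disjoint copies of $M$ and of one auxiliary MDP, which starts in a copy of $M$ with probability at least $1-\varepsilon$;
2. a regular architecture for $M'$ with $K\succeq I/(10\Lambda^2)$ and $\max_{i,j}|K_{ij}-I_{ij}|\le\varepsilon$ everywhere;
3. a parameter $\theta_0$ at which every copy of $M$ has outputs $z^0$, and a number $S_0>0$,

such that the following holds for every run of (1) with $S\le S_0$. With probability at least $1-\varepsilon$, all outputs stay bounded, and from some iteration onward every copy of $M$ has outputs within $\varepsilon$ of $z^1$.

For example, let $M$ be a bandit with rewards $0$ and $1$. A steerable rule can start with expected return above $0.99$ and end permanently below $0.01$. By item 2, this can happen while the gradients of any two outputs are almost orthogonal.

## 4 Steering Rollout Rules

### 4.1 Assumptions and Main Result

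When visits are spread over many states, a rollout rarely contains a state twice. The following field describes a rule in this regime.

Let $G$ be an MDP with outputs $w$, and call an MDP $M$ with outputs $z$ a *background*. Draw the first episode from $(G,w)$ and the other $B-1$ from $(M,z)$. Tell the rule that all visited states are distinct and that the kernel block is the identity. The *single-visit field* $u_G(w)$ is the expected weight vector that the first episode places on the outputs of $G$. It is continuous in $(w,z,h)$. For $B=1$, it is the mean update of a lookup table.

Our assumptions test this field on two four-state MDPs, the *forks* $G_0$ and $G_1$. Both start at a root with two actions and no reward. The first action leads to leaf $+$ or leaf $-$ with equal probability, and the second leads to leaf $\circ$. Each leaf has one action, pays the following reward, and ends the episode.

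| | leaf $+$ | leaf $-$ | leaf $\circ$ |
|---|---|---|---|
| $G_0$ | Bernoulli$(1/2)$ | Bernoulli$(1/2)$ | Bernoulli$(1/2)$ |
| $G_1$ | $1$ | $0$ | Bernoulli$(1/2)$ |

In both forks, the return is Bernoulli$(1/2)$ under every policy. Let $w(x,y)$ be the outputs with logit $x$ for the first action and

$$
v(\text{root})=v(\circ)=\tfrac12,\qquad v(\pm)=\tfrac12(1\pm y).
$$

The critic is exact at $y=0$ in $G_0$ and at $y=1$ in $G_1$. Define the actor's and critic's components

$$
X_i(x,y)=\langle u_{G_i}(w(x,y)),\partial_xw\rangle,\qquad Y(x,y)=\langle u_{G_1}(w(x,y)),\partial_yw\rangle .
$$

The following conditions are required for every background and every $h$.

**Assumption 1 (No preference for predictability).** $X_1(x,1)\le X_0(x,0)$ for all $x\le0$.

Thus, with an exact critic, an action does not become more attractive because its outcome is revealed earlier. Equality holds for unbiased policy gradients, with or without an entropy bonus.

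**Assumption 2 (Learning from single visits).** $W:=\int_0^1Y(0,y)\,dy>0$.

Under the uniform policy, the critic is pushed, on average along the segment, from the uninformed values toward the correct ones.

**Assumption 3 (Unvisited states are not trained).** $Y(x,y)\to0$ as $x\to-\infty$, uniformly over $y\in[0,1]$, over $h$, and over bounded sets of background outputs.

This holds whenever the critic's weights are bounded uniformly in the logits, because the leaves $\pm$ are reached with probability at most $e^x$.

**Theorem 1 (Impossibility).** *Every rollout rule satisfying Assumptions 1–3 is steerable, with $G_1$ as the auxiliary MDP.*

Within this class, no choice of advantage estimator, batch size, value coefficient or damping gives convergence to a good policy on all MDPs and regular architectures.

### 4.2 Work Along a Loop

For a smooth $1$-periodic curve $\gamma$ in the output space of $G$, define its *work* as

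$$
\mathcal W(\gamma)=\int_0^1\langle u_G(\gamma(t)),\gamma'(t)\rangle\,dt .
$$

Let $\gamma_R$ be the loop in $G_1$ that follows the rectangle

$$
(x,y):\quad(0,0)\to(0,1)\to(-R,1)\to(-R,0)\to(0,0),
$$

pausing at the corners so that it is smooth. Theorem 1 follows from the next two results.

**Lemma 1.** *For every rollout rule, background and $h$,*

$$
\mathcal W(\gamma_R)=W-\int_{-R}^0\big[X_1(x,1)-X_0(x,0)\big]\,dx-\int_0^1Y(-R,y)\,dy. \tag{2}
$$

**Theorem 2 (Positive work permits steering).** *Fix a rollout rule. Suppose that for every $M,z^0,z^1$ there are an MDP $G$ and a loop $\gamma$ whose work is positive for all $h$ and all backgrounds $(M,z)$ with $z$ on the segment $[z^0,z^1]$. Then the rule is steerable.*

> **Intuition underlying steering.** The rectangle has four stages: learn, look away, forget, and look back. The rule rewards learning, because the leaves are visited during that stage. It barely resists forgetting, because they are then rarely visited. It does not resist the two policy changes in total, because the actions have equal value. We place many forks at evenly spaced phases of this loop and let one shared feature advance them together. At every moment their combined update pushes that feature forward. This push can outweigh the policy gradient on the main task.

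The proofs are in Appendix B.

### 4.3 Rules That Cannot Be Steered

For single-episode rules, the only way to avoid steering is to follow a gradient.

**Theorem 3 (Gradient or steerable).** *Consider a rule with $B=1$ that ignores the kernel and $h$, and has locally Lipschitz mean weights.*

1. *If $u_G$ is not a gradient field for some MDP $G$, the rule is steerable.*
2. *Otherwise, on every MDP $G$ and regular architecture, $\liminf_k|u_G(z_k)|=0$ almost surely on the event that the outputs stay bounded.*

Part 1 applies to TD(0), whose field on a two-state chain with zero rewards is $(v_2-v_1,-v_2)$. It therefore gives a failure of on-policy TD with a uniformly nonsingular kernel.

In case 2, all loops have zero work. Under Assumption 3, equation (2) becomes

$$
\int_{-\infty}^0\big[X_1(x,1)-X_0(x,0)\big]\,dx=W. \tag{3}
$$

Such a rule must bias its actor toward predictable returns, and the total bias equals the work of training the critic.

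**Proposition 1 (Each assumption is needed).** *Let $c>0$, and let $d_{\rm unif}$ denote the visit probabilities of the uniform policy. For $i=1,2,3$, there is a rollout rule whose mean update is the gradient of $\Phi_i$:*

$$
\begin{aligned}
\Phi_1&=J-\frac c2\,\mathbb E\sum_t\big(R_t-v(s_t)\big)^2,\\
\Phi_2&=J-\frac c2\sum_sd_\pi(s)^2\big(V^\pi(s)-v(s)\big)^2,\\
\Phi_3&=\sum_sd_{\rm unif}(s)\Big[\big(1+cv(s)\big)V^\pi(s)-\frac c2v(s)^2\Big].
\end{aligned}
$$

*This rule is not steerable, and it satisfies Assumptions 1–3 except Assumption $i$.*

The first rule charges the actor for the critic's error. The second trains the critic only when two episodes share a state. The third uses unbounded importance weights. Both results are proved in Appendix C.

### 4.4 Convergence with a Persistent Direction

Another way out is to leave the class of rollout rules. Fix a temperature $\alpha>0$ and set

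$$
q_\theta(s,a)=v_\theta(s)+\alpha\log\pi_\theta(a|s).
$$

For a minibatch $\tau$ of transitions, let $H_\tau$ have rows $\nabla_\theta q_\theta(s,a)^\top$. Let $y_\tau$ have the soft TD advantages $r+v_\theta(s')-q_\theta(s,a)$ as entries, with value zero after termination. Starting from $g_0=0$, iterate

$$
\begin{aligned}
g_{k+1}&=(1-\ell_k)g_k+b_kH_{\tau_k}^\top(\lambda I+H_{\tau_k}H_{\tau_k}^\top)^{-1}(y_{\tau_k}-H_{\tau_k}g_k),\\
\theta_{k+1}&=\theta_k+\eta_kg_k,
\end{aligned}\tag{4}
$$

where $H_{\tau_k}$ and $y_{\tau_k}$ are evaluated at $\theta_k$. With $t=k+k_0$, the schedules are

$$
\eta_k=\frac{\log t}{t},\qquad \ell_k=\frac{\log^2t}{t},\qquad b_k=\frac{\log^4t}{t}.
$$

The increment of $g$ is still a backpropagated transformed advantage, apart from the decay term.

**Assumption 4 (Coverage).** Each minibatch contains at most $B$ state-action pairs. Given the past, it includes each pair with probability at least $\nu(z_k)$, for a continuous function $\nu>0$. Given the past and the selected pairs, the reward and next state of each pair have the law prescribed by the MDP.

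This allows off-policy sampling. It also holds on-policy if we keep one transition per episode, at an independent geometrically distributed time, and skip episodes that have already ended.

**Theorem 4 (Convergence on every regular architecture).** *Fix an MDP, a regular architecture, an initial parameter, $\alpha,\lambda>0$ and $\varepsilon\in(0,1)$. Let $z^\star$ consist of the logits and soft values of the optimal entropy-regularized policy at temperature $\alpha$. Under Assumption 4, for all sufficiently large $k_0$, there is an event $\mathcal E$ of probability at least $1-\varepsilon$ on which (4) gives $z_k\to z^\star$. Moreover,*

$$
\mathbb E\big[|z_k-z^\star|^2\,\mathbf 1_{\mathcal E}\big]=O\!\left(\frac{\log^7k}{k}\right).
$$

Of the tuning parameters, only $k_0$ depends on the instance. The theorem applies in particular to the architectures built for Theorem 1. The proof is in Appendix D.

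## 5 Examples

We now verify Assumptions 1–3 for several methods. We take them without advantage normalization or gradient clipping.

**A2C.** The logit weights are $\hat A_t\nabla_x\log\pi(a_t|s_t)$, plus an optional entropy gradient. The value weight is $c(\hat R_t-v(s_t))$. Here $\hat A_t$ is any generalized advantage estimate and $\hat R_t$ is the corresponding return target, including the Monte Carlo return.

With an exact critic, the root advantage has mean zero given the action in both forks. Assumption 1 therefore holds with equality. At a leaf, the target is the reward, so

$$
Y(x,y)=\frac{c(1-y)}{4(1+e^{-x})},\qquad W=\frac c{16}.
$$

This gives Assumptions 2 and 3. The coefficient $c$ may be adapted during training within any compact subset of $(0,\infty)$.

**Tikhonov-regularized joint natural gradient.** Let $F$ be the exact average of $\nabla\log\pi\,\nabla\log\pi^\top+\nabla v\,\nabla v^\top$ over visits. The architectures in Definition 1 have $K_{ii}\le2$. Since $\|\nabla_x\log\pi\|_1\le2$, it follows that $\operatorname{tr}F\le10$. The damped natural gradient is thus A2C with $D_k=(\lambda+10)(\lambda I+F)^{-1}$, up to a constant factor in the steps. Theorem 1 applies with $\Lambda=1+10/\lambda$, for every $\lambda>0$.

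**PPO.** Suppose each rollout is used for a fixed number of epochs of plain SGD with step $\eta_k$. While the outputs are bounded and the steps are small, the ratio clip is inactive. The total displacement is then a constant multiple of $\eta_k$ times the A2C update, plus $O(\eta_k^2)$. The remark after Lemma 2 shows that this error does not affect the conclusion.

**Shared RAT.** Consider one pass over a rollout at fixed parameters, with $\lambda>0$ and the Kaczmarz vector starting at zero. The joint score of a visit is $\nabla\log\pi+e\nabla v$, with an independent standard Gaussian $e$. Under the identity kernel, gradients from distinct visits are orthogonal. The transformation therefore multiplies the actor's and critic's A2C weights by constant multiples of

$$
\big(\lambda+|\nabla_x\log\pi(a|s)|^2+e^2\big)^{-1}.
$$

This factor is positive, at most $1/\lambda$, and independent of the outcome given the action. All three assumptions still hold.

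**The update (4) with its direction reset.** Use the on-policy sampling above and take $\Delta=H_\tau^\top(\lambda I+H_\tau H_\tau^\top)^{-1}y_\tau$. At the two points compared in Assumption 1, the root target has conditional mean $-\alpha\log\pi(a|\text{root})$. The mean weight at a visited leaf is a positive constant times $r-v$. This rule is therefore steerable, whereas its persistent version converges by Theorem 4.

## 6 Limitations and Conclusion

**Limitations.** The steering architecture is constructed for the rule and the task, and it may need many states. We do not claim that a standard, randomly initialized network behaves this way. Theorem 1 does not cover replay buffers, target networks, stop-gradients inside the network, or schedules that send the damping or value coefficient to zero. We have not verified Assumption 1 in the presence of advantage normalization or gradient clipping. Theorem 4 needs $p\ge N$ and fresh transitions, and its constants can be exponential in the horizon.

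**Conclusion.** Under Assumptions 1–3, transforming the advantages of a rollout cannot make shared actor-critic training reliable for all regular architectures. One four-state MDP supplies the obstruction for every such rule. The obstruction can be avoided by biasing the actor, waiting for repeated states, using unbounded importance weights, or retaining a Kaczmarz direction across rollouts.

## References

- Achiam, J., Knight, E., and Abbeel, P. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
- Baird, L. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- Bhatnagar, S., Sutton, R., Ghavamzadeh, M., and Lee, M. Natural actor-critic algorithms. *Automatica*, 2009.
- Brandfonbrener, D. and Bruna, J. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020.
- Chen, S., Devraj, A., Lu, F., Bušić, A., and Meyn, S. Zap Q-learning with nonlinear function approximation. NeurIPS, 2020.
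- Chen, Y., Kash, I., Ruberry, M., and Shnayder, V. Eliciting predictions and recommendations for decision making. *ACM Transactions on Economics and Computation*, 2014.
- Cobbe, K., Hilton, J., Klimov, O., and Schulman, J. Phasic policy gradient. ICML, 2021.
- Feng, Y., Li, L., and Liu, Q. A kernel loss for solving the Bellman equation. NeurIPS, 2019.
- Goldshlager, G., Abrahamsen, N., and Lin, L. A Kaczmarz-inspired approach to accelerate the optimization of neural network wavefunctions. *Journal of Computational Physics*, 2024.
- Goldshlager, G., Hu, J., and Lin, L. A sketch-and-project analysis of subsampled natural gradient algorithms. ICML, 2026.
- Konda, V. and Tsitsiklis, J. On actor-critic algorithms. *SIAM Journal on Control and Optimization*, 2003.
- Letcher, A. On the impossibility of global convergence in multi-loss optimization. ICLR, 2021.
- Mnih, V. et al. Asynchronous methods for deep reinforcement learning. ICML, 2016.
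- Nota, C. and Thomas, P. Is the policy gradient a gradient? AAMAS, 2020.
- Ollivier, Y. True asymptotic natural gradient optimization. arXiv:1712.08449, 2017.
- Othman, A. and Sandholm, T. Decision rules and decision markets. AAMAS, 2010.
- Schulman, J., Chen, X., and Abbeel, P. Equivalence between policy gradients and soft Q-learning. arXiv:1704.06440, 2017a.
- Schulman, J., Wolski, F., Dhariwal, P., Radford, A., and Klimov, O. Proximal policy optimization algorithms. arXiv:1707.06347, 2017b.
- Shen, M., Goldstein, M., Wang, Z., Puli, A., and Ranganath, R. How I learned to stop worrying and love StopGrads. arXiv:2609.16222, 2026.
- Su, J., Liu, M., Zhang, Y., and Wu, C. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.
- Sun, M. Randomized Advantage Transformation (RAT): Computing natural policy gradients via direct backpropagation. ICML, 2026. arXiv:2605.18591.
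- Sutton, R. and Barto, A. *Reinforcement Learning: An Introduction*, second edition. MIT Press, 2018.
- Tsitsiklis, J. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- Wu, Y., Mansimov, E., Liao, S., Grosse, R., and Ba, J. Scalable trust-region method for deep reinforcement learning using Kronecker-factored approximation. NeurIPS, 2017.

## Appendix A. A Stochastic Approximation Estimate

Let $\bar\Delta_k$ be the conditional mean of $\Delta_k$ given the past. The following estimate uses standard arguments.

**Lemma 2.** *Fix a rule, an MDP, a regular architecture, and a measurable set $\Theta$ of parameters on which the outputs are bounded. Let $k_\star$ be the first exit time of (1) from $\Theta$. If $f$ has a bounded Lipschitz gradient, then for finite $k\le k_\star$,*

$$
f(\theta_k)=f(\theta_0)+\sum_{j<k}\eta_j\langle\nabla f(\theta_j),D_j\bar\Delta_j\rangle+E_k,
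\qquad \mathbb E\sup_{k\le k_\star}|E_k|\le C(S+\sqrt S).
$$

*The constant $C$ does not depend on the choices of $\eta_k$, $h_k$ and $D_k$.*

*Proof.* Put $\Xi_j=\eta_jD_j\Delta_j$. Before $k_\star$, the conditional second moment of $\Delta_j$ is bounded. Hence $\mathbb E\sum_{j<k_\star}|\Xi_j|^2\le CS$.

Convexity gives $|m_{j+1}|^2\le\beta|m_j|^2+(1-\beta)|\Xi_j|^2$. Summing yields

$$
\mathbb E\sum_{j\le k_\star}|m_j|^2\le CS .
$$

The sequence $\hat\theta_j=\theta_j+\frac{\beta}{1-\beta}m_j$ satisfies $\hat\theta_{j+1}=\hat\theta_j+\Xi_j$. Therefore

$$
f(\hat\theta_{j+1})-f(\hat\theta_j)=\langle\nabla f(\theta_j),\Xi_j\rangle+O(|m_j|^2+|\Xi_j|^2).
$$

The remainders have total expected size at most $CS$. Replacing each $\Xi_j$ by its conditional mean leaves a stopped martingale of variance at most $CS$. By Doob's inequality, the expected supremum of its absolute value is at most $C\sqrt S$. Finally, $|f(\hat\theta_k)-f(\theta_k)|\le C|m_k|$, whose supremum over $k\le k_\star$ also has mean at most $C\sqrt S$. ∎

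*Remark.* The lemma remains true if $\Delta_k$ carries an additional error of conditional root mean square $O(\eta_k)$ before $k_\star$, with $S\le1$. Such an error adds $O(S)$ to the bound.

## Appendix B. Proofs of the Steering Results

### B.1 Proof of Lemma 1

Integrating along the four sides of the rectangle gives

$$
\mathcal W(\gamma_R)=W-\int_{-R}^0X_1(x,1)\,dx-\int_0^1Y(-R,y)\,dy+\int_{-R}^0X_1(x,0)\,dx .
$$

At $y=0$, all leaves have output $1/2$. In both forks, the rule sees the root outputs, an action, a leaf with output $1/2$, and a Bernoulli$(1/2)$ reward independent of the action. It does not see the name of the leaf. Its inputs have the same law in the two forks, so $X_1(x,0)=X_0(x,0)$. ∎

### B.2 Proof of Theorem 2

Fix $M,z^0,z^1,\varepsilon,\beta,\Lambda$, and take $G,\gamma$ from the hypothesis. By compactness, there is $w_0>0$ such that $\mathcal W(\gamma)\ge2w_0$ for all $h$ and all backgrounds on the segment.

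**Step 1: the MDP and the architecture.** Let $M'$ contain $n$ copies of $M$, each started with probability $(1-\omega)/n$, and $n$ copies of $G$, each started with probability $\omega/n$.

Let $\zeta:\mathbb R\to[z^0,z^1]$ be smooth, equal to $z^0$ on $(-\infty,0]$, and equal to $z^1$ for all large arguments. Define a curve $\Gamma(\psi)$ of outputs for $M'$. It assigns $\zeta(\psi)$ to every copy of $M$ and $\gamma(\psi+j/n)$ to the $j$th copy of $G$.

The parameter is $\theta=(\varphi,\xi)$, where $\varphi\in\mathbb R$ and $\xi$ has one entry per output. Set

$$
\rho(\xi)=\sqrt{\delta^2/4+|\xi|^2},\qquad
\psi(\theta)=\kappa\big(\varphi-3\Lambda\rho(\xi)\big),\qquad
Z(\theta)=\xi+\Gamma(\psi(\theta)).
$$

This is a lookup table plus one shared feature $\psi$. We will choose $\omega$ and $\delta$ first, then $\zeta$, then $\kappa$, and finally $n$.

Write $\mathbf b=(0,\nabla\rho)$ and $\mathbf a=(1,0)-3\Lambda\mathbf b$. Then $|\mathbf b|\le1$, $\nabla\psi=\kappa\mathbf a$, and

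$$
DZ^\top u=(0,u)+\kappa\langle u,\Gamma'\rangle\,\mathbf a. \tag{5}
$$

With $t=\kappa\langle u,\Gamma'\rangle$, the right side equals $(t,\,u-3\Lambda t\nabla\rho)$. Consequently,

$$
|u|\le|u-3\Lambda t\nabla\rho|+3\Lambda|t|\le\sqrt{1+9\Lambda^2}\,|DZ^\top u| .
$$

Thus $K\succeq I/(10\Lambda^2)$. The first two derivatives of $\Gamma$ and $\rho$ are bounded, so $Z$ is regular.

By (5), row $i$ of $DZ$ differs from $(0,e_i)$ by at most $\sqrt{10}\,\Lambda\kappa|\Gamma_i'|$. The entries of $\Gamma'$ are bounded independently of $n$. Once $\delta$ and $\zeta$ are fixed, we can therefore choose $\kappa>0$, independently of $n$, so that

$$
\max_{i,j}|K_{ij}(\theta)-I_{ij}|\le\delta\qquad\text{for all }\theta. \tag{6}
$$

**Step 2: the mean weights.** Take $\delta\le\varepsilon$ and let $\Theta=\{|\xi|<\delta\}$. For $\theta\in\Theta$, the outputs of each copy are within distance $1$ of the segment or the loop. All kernel entries are bounded by $2$, and the discrete inputs of the rule range over a finite set independent of $n$. Hence the mean weights of one episode, conditional on the rollout, have norm at most some $C_0\ge1$. This constant does not depend on $\omega,\delta,\zeta,\kappa$ or $n$.

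By symmetry, $\bar\Delta=DZ^\top\bar u$, where $\bar u$ is the mean weight vector of the first episode. The block of $\bar u$ for any copy has norm at most $C_0$ times the probability of that copy. It follows that

$$
|\bar u|\le C_0/\sqrt n. \tag{7}
$$

We next bound $P:=\langle\bar u,\Gamma'(\psi)\rangle$ from below. The copies of $M$ contribute at least $-C_0\sup|\zeta'|$.

Condition on the first episode lying in the $j$th copy of $G$. Except with probability $B\omega+B^2/n$, the other episodes lie in distinct copies of $M$. In that case, the situation differs from the one defining $u_G(\gamma(\psi+j/n))$ in background $(M,\zeta(\psi))$ only by perturbations of size $\delta$ in the outputs and kernel entries.

The episode probabilities and mean weights are uniformly continuous on the compact set just described. The conditional mean weight vector of the first episode therefore differs from $u_G(\gamma(\psi+j/n))$ by at most

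$$
o_\delta(1)+2C_0(B\omega+B^2/n).
$$

Here $o_\delta(1)\to0$ as $\delta\to0$, uniformly in all other choices. Also, the Riemann sums

$$
\frac1n\sum_{j=1}^n\big\langle u_G(\gamma(\psi+j/n)),\gamma'(\psi+j/n)\big\rangle
$$

converge to $\mathcal W(\gamma)\ge2w_0$, uniformly in $\psi$, $h$ and the background on the segment.

We can thus choose $\omega,\delta\in(0,\varepsilon]$ and $n_0$ so that the copies of $G$ contribute at least $\omega w_0$ to $P$ whenever $n\ge n_0$. Choose $\zeta$ slow enough that $C_0\sup|\zeta'|\le\omega w_0/2$, and then choose $\kappa$ as in (6). By (7), for all sufficiently large $n$,

$$
P\ge P_0:=\frac{\omega w_0}{2},\qquad |\bar u|\le\frac{\kappa P}{2\Lambda} \tag{8}
$$

throughout $\Theta$ and for every $h$. Fix such an $n$.

**Step 3: two drift inequalities.** By (5), $\bar\Delta=(0,\bar u)+\kappa P\mathbf a$. Let $I\preceq D\preceq\Lambda I$. Since $|\mathbf a|\ge1$, the bounds (8) give, on $\Theta$,

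$$
\langle\nabla\psi,D\bar\Delta\rangle\ge\kappa\big(\kappa P|\mathbf a|^2-\Lambda|\mathbf a||\bar u|\big)\ge\frac{\kappa^2P_0}{2}. \tag{9}
$$

If $\delta/2\le|\xi|<\delta$, then $|\mathbf b|^2\ge1/2$, and

$$
\langle\mathbf b,D\bar\Delta\rangle\le\Lambda|\bar u|+\kappa P\big(\Lambda-3\Lambda|\mathbf b|^2\big)\le\kappa P\,\frac{1-\Lambda}{2}\le0. \tag{10}
$$

**Step 4: the iterates.** Start at $\theta_0=0$. Then $\psi(\theta_0)<0$, so every copy of $M$ has outputs $z^0$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\delta^2/4]$ and to $1$ on $[\delta^2,\infty)$. The gradient of $f(\theta)=\chi(|\xi|^2)$ is a nonnegative multiple of $\mathbf b$, and it vanishes for $|\xi|\le\delta/2$. By (10), the sum in Lemma 2 is nonpositive for this $f$. An exit from $\Theta$ therefore forces $\sup_k|E_k|\ge1$. Markov's inequality gives

$$
\mathbb P(k_\star<\infty)\le C(S+\sqrt S)\le\varepsilon
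$$

whenever $S\le S_0$, for a sufficiently small $S_0$.

Now apply Lemma 2 to $f=\psi$. By (9) and $\sum_k\eta_k=\infty$, we have $\psi(\theta_k)\to\infty$ almost surely on $\{k_\star=\infty\}$. On this event, all outputs are bounded, $|\xi_k|<\varepsilon$, and eventually $\zeta(\psi(\theta_k))=z^1$. All requirements of Definition 1 are met. ∎

### B.3 Proof of Theorem 1

Fix $M,z^0,z^1$. By Assumption 2 and compactness, $W\ge W_0>0$ for all $h$ and all backgrounds on the segment. By Assumption 3, we can choose $R$ so that $|Y(-R,y)|\le W_0/2$ for all of them and all $y\in[0,1]$. Assumption 1 and Lemma 1 then give $\mathcal W(\gamma_R)\ge W_0/2$. Apply Theorem 2 with $G=G_1$. ∎

## Appendix C. Proofs for Gradient Rules

**Lemma 3.** *Suppose that, on a given MDP and regular architecture, $\bar\Delta_k=DZ(\theta_k)^\top\nabla\Phi(z_k)$, where $\nabla\Phi$ is locally Lipschitz. Then $\liminf_k|\nabla\Phi(z_k)|=0$ almost surely on the event that the outputs stay bounded.*

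*Proof.* Fix a positive integer $R$. Multiply $\Phi$ by a smooth compactly supported cutoff equal to $1$ on $\{|z|\le R\}$, and call the result $\tilde\Phi$. Apply Lemma 2 to the bounded function $f=\tilde\Phi\circ Z$, with $\Theta=\{|Z|<R\}$.

Each term of the sum is at least $\sigma^2\eta_j|\nabla\Phi(z_j)|^2$. Hence $\sum_j\eta_j|\nabla\Phi(z_j)|^2<\infty$ almost surely on $\{k_\star=\infty\}$. Use $\sum_j\eta_j=\infty$ and take the union over $R$. ∎

**Proof of Theorem 3.** For $B=1$, the background plays no role. A continuous field on Euclidean space that is not a gradient has nonzero work along some smooth loop. Reversing the loop if necessary and applying Theorem 2 proves part 1. Since the rule ignores the kernel, $\bar\Delta=DZ^\top u_G$. Part 2 follows from Lemma 3. ∎

**Proof of Proposition 1.** Let $\phi$ be a function of the rollout that is smooth in the visited outputs. The vector

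$$
\nabla_z\phi+\phi\sum_{i,t}\nabla_z\log\pi(a_{i,t}|s_{i,t})
$$

is supported on the visited outputs and has mean $\nabla_z\mathbb E\phi$. We use it to define a rule for each of the following choices. Write $e_t=R_t-v(s_t)$, use primes for a second episode, and let $\varrho_t$ be the likelihood ratio of the uniform policy to $\pi$ over the actions before step $t$:

$$
\begin{aligned}
\phi_1&=R_0-\frac c2\sum_te_t^2,\\
\phi_2&=\frac{R_0+R_0'}2-\frac c2\sum_{t,t'}\mathbf 1\{s_t=s'_{t'}\}\,e_te'_{t'},\\
\phi_3&=\sum_t\varrho_t\Big[\big(1+cv(s_t)\big)R_t-\frac c2v(s_t)^2\Big].
\end{aligned}
$$

Their means are $\Phi_1,\Phi_2,\Phi_3$. We check the assumptions in turn.

- Rule 1 has the critic weights of A2C, so it satisfies Assumptions 2 and 3.
- When no states coincide, rule 2 has zero critic weights and its mean actor update is the policy gradient. This vanishes on both forks, so Assumptions 1 and 3 hold.
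- On both forks, $V^\pi$ does not depend on the policy. Rule 3 thus has $X_0=X_1=0$ and $Y=c(1-y)/8$, so Assumptions 1 and 2 hold.

To rule out steerability, let $M$ have one state, one action and reward zero. Take $z^1=1$ and $\varepsilon=1/2$. On a copy of $M$ with start probability $d>0$, the derivatives of $\Phi_1,\Phi_2,\Phi_3$ in its value $v$ are $-cdv$, $-cd^2v$ and $-cdv$. They are bounded away from zero for $v\ge1/2$. By Lemma 3, the event in Definition 1 has probability zero. Theorem 1 now implies that rule $i$ violates Assumption $i$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: the soft Bellman operator.** The map $z\mapsto q$ is a diffeomorphism of $\mathbb R^N$. Its inverse is

$$
v(s)=\alpha\log\sum_ae^{q(s,a)/\alpha},\qquad x(s,a)=\frac{q(s,a)-q(s,a_{\rm last})}{\alpha}.
$$

Both maps have bounded first and second derivatives. Hence the Jacobian $H$ of $\theta\mapsto q_\theta$ is bounded and Lipschitz, and $HH^\top\succeq\sigma_1^2I$ for some $\sigma_1>0$.

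Let $(\mathcal Tq)(s,a)=\mathbb E[r+v(s')\mid s,a]$. By backward induction, $\mathcal T$ has a unique fixed point $q^\star$, which corresponds to $z^\star$. Let $\mathrm{ht}(s)$ be the maximum number of steps remaining from $s$, and define

$$
\|f\|_*^2=\sum_{s,a}(4N)^{-\mathrm{ht}(s)}f(s,a)^2 .
$$

Log-sum-exp is $1$-Lipschitz in the maximum norm. Thus $|(\mathcal Tq-q^\star)(s,a)|$ is at most the largest error of $q$ at states of smaller height. Each of the $N$ terms of $\|\mathcal Tq-q^\star\|_*^2$ is consequently at most $\|q-q^\star\|_*^2/(4N)$. With $\Psi=\|q-q^\star\|_*^2$, we obtain

$$
\langle q-q^\star,\mathcal Tq-q\rangle_*\le-\tfrac12\Psi,\qquad \|\mathcal Tq-q\|_*\le\tfrac32\sqrt\Psi. \tag{11}
$$

**Step 2: a Lyapunov function.** Define

$$
g^\star(\theta)=H^\top(HH^\top)^{-1}(\mathcal Tq_\theta-q_\theta),\qquad
e_k=g_k-g^\star(\theta_k),\qquad \mathcal L_k=\Psi_k+|e_k|^2 .
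$$

The value $\mathcal L_0$ does not depend on $k_0$. Let $k_\star$ be the first $k$ with $\mathcal L_k>(\mathcal L_0+1)/\varepsilon$. Before $k_\star$, the outputs, the targets and $g_k$ are bounded. All constants below are independent of $k$ and $k_0$, and $\mathbb E_k$ denotes expectation given the past.

Let $\Pi$ be the orthogonal projector onto the row space of $H(\theta_k)$, and put

$$
P_\tau=H_\tau^\top(\lambda I+H_\tau H_\tau^\top)^{-1}H_\tau .
$$

We have $P_\tau\succeq H_\tau^\top H_\tau/(\lambda+\|H_\tau\|^2)$. Assumption 4 gives $\mathbb E_k[H_\tau^\top H_\tau]\succeq\nu(z_k)H^\top H$. Therefore $\mathbb E_kP_\tau\succeq\mu\Pi$ before $k_\star$, for some $\mu>0$.

**Step 3: one iteration.** Fix $k<k_\star$. Taylor expansion gives

$$
q_{k+1}=q_k+\eta_k(\mathcal Tq_k-q_k+He_k)+O(\eta_k^2).
$$

By (11),

$$
\Psi_{k+1}\le(1-\eta_k)\Psi_k+C\eta_k\sqrt{\Psi_k}\,|e_k|+C\eta_k^2. \tag{12}
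$$

Given the selected pairs, $y_\tau$ has mean $H_\tau g^\star(\theta_k)$. Hence

$$
\mathbb E_k[e_{k+1}-e_k]=-\ell_ke_k-\ell_kg^\star(\theta_k)-b_k\mathbb E_k[P_\tau]e_k-\big(g^\star(\theta_{k+1})-g^\star(\theta_k)\big).
$$

We have $|g^\star(\theta_k)|\le C\sqrt{\Psi_k}$. The last difference has norm at most $C\eta_k|g_k|\le C\eta_k(\sqrt{\Psi_k}+|e_k|)$. For $k_0\ge3$ we have $\eta_k\le\ell_k\le b_k$, so $|e_{k+1}-e_k|\le Cb_k$.

Since $g^\star=\Pi g^\star$, Young's inequality gives

$$
-2\ell_k\langle e_k,g^\star\rangle-2b_k\mu|\Pi e_k|^2\le\frac{\ell_k^2}{2\mu b_k}|g^\star|^2\le\frac{C\eta_k}{\log t}\Psi_k .
$$

It follows that

$$
\mathbb E_k|e_{k+1}|^2\le(1-2\ell_k)|e_k|^2+\frac{C\eta_k}{\log t}\Psi_k+C\eta_k|e_k|\big(\sqrt{\Psi_k}+|e_k|\big)+Cb_k^2. \tag{13}
$$

Add (12) and (13), and bound the cross terms by $\eta_k\Psi_k/4+C\eta_k|e_k|^2$. This yields

$$
\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-\eta_k\Big(\frac34-\frac C{\log t}\Big)\Psi_k-\eta_k(2\log t-C)|e_k|^2+Cb_k^2 .
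$$

For all sufficiently large $k_0$, we conclude that

$$
\mathbb E_k\mathcal L_{k+1}\le(1-\eta_k/2)\mathcal L_k+Cb_k^2\qquad(k<k_\star). \tag{14}
$$

**Step 4: convergence.** Increase $k_0$ so that $C\sum_kb_k^2\le1$ and $\log k_0\ge4$. By (14), the process $\mathcal L_{k\wedge k_\star}+C\sum_{j\ge k}b_j^2$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P(k_\star<\infty)\le\varepsilon$.

Let $A_k=\mathbb E[\mathcal L_k\mathbf 1\{k_\star>k\}]$. Then

$$
A_{k+1}\le\Big(1-\frac{\log t}{2t}\Big)A_k+\frac{C\log^8t}{t^2}.
$$

Choose $C'\ge4C$ such that $A_0\le C'\log^7k_0/k_0$. If $A_k\le C'\log^7t/t$, then

$$
A_{k+1}\le\frac{C'\log^7t}{t}\Big(1-\frac{\log t}{4t}\Big)\le\frac{C'\log^7(t+1)}{t+1}.
$$

The bound therefore holds for all $k$. Since $|z_k-z^\star|^2\le C\mathcal L_k$, this gives the stated rate on $\mathcal E=\{k_\star=\infty\}$.

Finally, the supermartingale converges almost surely, so $\mathcal L_k$ converges almost surely on $\mathcal E$. By Fatou's lemma, its limit there is zero. Removing a null set from $\mathcal E$ completes the proof. ∎
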